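\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bH}{\mathbb H}
\newcommand{\bI}{\mathbb I}
\newcommand{\kn}{\mathbf{k}_n}

\title{\textbf{Pointwise Adaptive M-estimation\\ without Chaining}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chichignoud's theorem on pointwise estimation in the
heteroscedastic regression $Y_i=f(X_i)+\xi_i$. The theorem says that a local
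polynomial M-estimator, with the bandwidth chosen by Lepski's rule, adapts to
isotropic H\"older smoothness under no moment condition on the noise. Earlier
proofs control the supremum of an empirical process. We instead bound the secant
slopes of the score function from below by a weight that depends on the noise
alone. Convexity then reduces the problem to a fixed number of sums of bounded
independent variables, and Bernstein's inequality is the only probabilistic tool.
The contrasts, the threshold and the rates are those of the original theorem, and
the noise densities need not be monotone. On the boundary of the design cube,
where the original statement can fail, the same proof gives a corrected version.

\medskip\noindent
{\bf Key words:} adaptation, convexity, Huber function, Lepski's method, local
polynomials, M-estimation, robust regression.

\medskip\noindent
{\bf AMS subject classification:} Primary 62G08; secondary 62G20, 62G35.
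\end{abstract}

\section{Introduction}

We observe pairs $(X_i,Y_i)$ related by
\begin{equation}\label{model}
Y_i=f(X_i)+\xi_i,\qquad i=1,\ldots,n,
\end{equation}
and we want the value of $f:[0,1]^d\to\bR$ at a fixed point $x_0$. The variables
$X_1,\ldots,X_n$, $\xi_1,\ldots,\xi_n$ are mutually independent. Each $X_i$ is
uniform on $[0,1]^d$, and each $\xi_i$ has an unknown symmetric density $g_i$.
The function $f$ lies in a H\"older class $\bH_d(\beta,L,M)$ (cf.\ Definition
\ref{def_holder}), of whose parameters only $M$ and an upper bound $b$ on $\beta$
are known.

\paragraph{Motivation.}
The noise may have no finite moment, so least squares is replaced by a convex
{\it contrast} $\rho$ with bounded derivative, such as that of \citet{Huber64}.
Fitting a polynomial near $x_0$ with this contrast gives the {\it $\rho$-LPA
estimator} (local polynomial approach). It has no closed form, and the difficulty
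is to bound its deviations with constants explicit enough to select a bandwidth.
Our purpose is to do this by elementary means.

\paragraph{Minimax Estimation.}
For known $\beta$, robust local fitting attains the rate $n^{-\beta/(2\beta+d)}$.
Results of this kind go back to \citet{Tsybakov86}. The version for the model
(\ref{model}) is Theorem 1 of \citet{Chi11}, which we recover along the way.

\paragraph{Adaptive Estimation.}
The main result of \citet{Chi11} is Theorem 2 of that paper. It states that the
rule of \citet{Lepski90} adapts to every $\beta\in(0,b]$, with a logarithmic loss
for $\beta<b$ and no loss for $\beta=b$. This is the theorem we reprove.
\citet{RRC11} had treated locally constant fits with another rule.
\citet{CL14} allow general designs and non-monotone noise densities, and choose
the contrast and the kernel from the data. \citet{CL15} select anisotropic
bandwidths by comparing gradients.

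\paragraph{Exponential Inequality.}
The proof of \citet{Chi11} shows that the expected gradient of the criterion has
a unique zero, and inverts the gradient near that zero. It bounds the empirical
gradient uniformly by chaining, and proves separately that the estimator falls in
the region of invertibility. Tail bounds are then integrated into moment bounds
and fed into the scheme of \citet{LMS97}. The later papers also use uniform
bounds, based on bracketing entropy in \citet{CL14} and on Talagrand's inequality
in \citet{CL15}.

None of these steps is needed below. We work with the smallest secant slope
\begin{equation}\label{def_w}
w(z)=\inf_{0<|v|\le\delta}\frac{\rho'(z+v)-\rho'(z)}{v}.
\end{equation}
A Dini-type estimate shows that, for a fixed small $\delta$, the mean of
$w(\xi_i)$ is almost that of $\rho''(\xi_i)$. Near the true coefficients, the
curvature of the criterion is therefore bounded below by a single random matrix,
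the Gram matrix with weights $w(\xi_i)$. What remains to be controlled is this
matrix, one centered vector and one scalar. None of them depends on $f$ or on the
candidate polynomial.

Much of this strategy is known in parametric problems. Localizing a minimizer by
convexity is classical (cf.\ \citet{HP93}), and we use it in the form found in
\citet{FLSZ18} and \citet{SZF20}. For the Huber function in linear regression,
the Hessian is bounded below by the Gram matrix of the observations with small
noise (cf.\ \citet{TJSO14}, \citet{SZF20} and \citet{ONS21}). That argument is
the closest precursor of ours, but it uses the explicit form of the Huber
function. \citet{Kuchibhotla18} and \citet{OB21} avoid chaining for smooth losses
through pointwise control of Hessian ratios. In the present problem $\rho''$ may
vanish and jump, and it is regular only on average over the noise. Our
contribution is Lemma \ref{lemma_weight}, which shows that this is enough, and
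the resulting proof of the adaptive theorem with its original threshold. For the
selection step we use the usual deterministic property of Lepski's rule (cf.\
\citet{GN97} and \citet{Mathe06}), applied at a random index.

\paragraph{Perspectives.}
\begin{itemize}
\item The contrast $\rho(z)=|z|$ is outside the original theorem. It is also
outside our method, since its weight $w$ vanishes almost everywhere.
\item For $x_0$ on the boundary of $[0,1]^d$ the original statement needs a
correction (cf.\ Remark \ref{rem_boundary}). We give a sufficient threshold there
and do not look for the smallest one.
\end{itemize}

Section \ref{sec_expo} defines the estimator and states the exponential
inequality. Sections \ref{sec_minimax} and \ref{sec_adaptive} state the minimax
and adaptive bounds, and Section \ref{sec_huber} treats the Huber function. The
proofs are in Section \ref{sec_proofs}, except for three short lemmas proved in
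the appendix.

\section{An Exponential Inequality for the $\rho$-LPA Estimator}\label{sec_expo}

\paragraph{Construction.}
The following conditions are in force throughout.

\begin{assumption}\label{assump}
\hspace{1cm}
\begin{enumerate}
\item $\rho:\bR\to\bR_+$ is even and convex, with $\rho(0)=0$.
\item $\rho$ is differentiable, $\rho'$ is $1$-Lipschitz, and
$\dot\rho_\infty=\|\rho'\|_\infty$ is finite.
\item There are $c,L_\rho,\alpha>0$, not depending on $n$, such that for all $i$
and all $y\in\bR$
\[
\int_\bR\rho''(z)g_i(z)\,dz\ge c,\qquad
\int_\bR\big|\rho''(z+y)-\rho''(z)\big|g_i(z)\,dz\le L_\rho|y|^\alpha .
\]
\end{enumerate}
\end{assumption}
Here $\rho''\in[0,1]$ exists almost everywhere, and we set it to $0$ elsewhere.
These conditions follow from those of \citet{Chi11}, namely Assumption 1 of that
paper and $(g_i)_i\in\mathcal G_\rho^{(c)}$. The latter also requires each $g_i$
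to be monotone on $\bR_+$, which we do not.

Let $K\ge0$ be a bounded kernel supported in $[-1/2,1/2]^d$ with $\int K=1$, so
that $K_\infty=\|K\|_\infty\ge1$. For $b\ge0$, let $U(x)$ be the vector of the
$N_b$ monomials $x^p$ with $p\in\bN^d$ and $|p|=p_1+\cdots+p_d\le b$. For
$h\in(0,1]$ and $M>0$ put
\begin{gather*}
V_{x_0}(h)=\big(x_0+[-h/2,h/2]^d\big)\cap[0,1]^d,\qquad
\Theta(M)=\big\{t\in\bR^{N_b}:\|t\|_1\le M\big\},\\
f_t(x)=t^\top U\Big(\frac{x-x_0}{h}\Big),\qquad
\tilde\pi_h(t)=\frac1{nh^d}\sum_{i=1}^n\rho\big(Y_i-f_t(X_i)\big)
K\Big(\frac{X_i-x_0}{h}\Big).
\end{gather*}
Let $\hat\theta(h)$ be any measurable minimizer of $\tilde\pi_h$ over
$\Theta(M)$. The $\rho$-LPA estimator is its constant coefficient,
$\hat f^h(x_0)=\hat\theta_0(h)$.

\paragraph{Exponential inequality.}
There are $\eta\in(0,1]$ and a box $Q$, both depending only on $x_0$, such that
$V_{x_0}(h)=x_0+hQ$ for all $h\le\eta$. For $x_0\in(0,1)^d$ we have
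$Q=[-1/2,1/2]^d$. For a boundary point some sides of $Q$ are $[0,1/2]$ or
$[-1/2,0]$, and we then assume $\int_QK>0$. Let $\lambda$ be the smallest
eigenvalue of
\[
\int_QU(x)U^\top(x)K(x)\,dx .
\]
A nonzero polynomial vanishes only on a null set, so $\lambda>0$. At every
interior point $\lambda$ is the constant of \citet{Chi11}. Set
\begin{equation}\label{constants}
\begin{gathered}
\mu=\frac{c\lambda}{2N_b},\qquad
\delta=\min\bigg\{\frac12,\Big(\frac{\alpha c}{8L_\rho}\Big)^{1/\alpha}\bigg\},\\
A=2(1+N_b+N_b^2),\qquad B=K_\infty(1\vee\dot\rho_\infty).
\end{gathered}
\end{equation}
Since $c\le1$ and $\lambda\le\int_QK\le1$, we have $\mu\le1/2$.

\begin{proposition}\label{prop}
Let $n\ge1$, $0<h\le\eta$ and $\theta\in\Theta(M)$, and put
$b_h=\sup_{V_{x_0}(h)}|f-f_\theta|$. Whenever $2b_h/\mu<s<\delta$,
\[
\bP_f\Big(\big\|\hat\theta(h)-\theta\big\|_1>s\Big)\le
A\exp\bigg\{-\frac{nh^d(\mu s-2b_h)^2}{4B^2}\bigg\}.
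\]
\end{proposition}

\begin{remark}
No localizing event appears in this bound. The proof does not require the
gradient of $\tilde\pi_h$ to vanish at $\hat\theta(h)$, so both $\theta$ and
$\hat\theta(h)$ may lie on the boundary of $\Theta(M)$.
\end{remark}

\section{Minimax Bound on $\bH_d(\beta,L,M)$}\label{sec_minimax}

\paragraph{Preliminaries.}
We write $\lfloor\beta\rfloor$ for the largest integer strictly below $\beta$.

\begin{definition}\label{def_holder}
For $\beta,L,M>0$, a function $f:[0,1]^d\to\bR$ belongs to $\bH_d(\beta,L,M)$ if
it has partial derivatives up to order $\lfloor\beta\rfloor$ and
\[
\sum_{|p|\le\lfloor\beta\rfloor}\|\partial^pf\|_\infty\le M,\qquad
\max_{|p|=\lfloor\beta\rfloor}\big|\partial^pf(x)-\partial^pf(y)\big|
\le L\|x-y\|_1^{\beta-\lfloor\beta\rfloor}
\]
for all $x,y\in[0,1]^d$.
\end{definition}
For $r\ge1$, the {\it maximal risk} of an estimator $\tilde f(x_0)$ is
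\[
R_{n,r}\big[\tilde f(x_0),\bH_d(\beta,L,M)\big]
=\sup_{f\in\bH_d(\beta,L,M)}\bE_f\big|\tilde f(x_0)-f(x_0)\big|^r .
\]

\paragraph{Upper bound.}
The next statement is Theorem 1 of \citet{Chi11}. It is not used in the proof of
the adaptive result.

\begin{theorem}\label{th_minimax}
Let $\beta,L,M>0$ and $r\ge1$. With $b=\lfloor\beta\rfloor$ and
$\bar h=(L^2n)^{-1/(2\beta+d)}$,
\[
\limsup_{n\to\infty}\;n^{\frac{r\beta}{2\beta+d}}\,
R_{n,r}\big[\hat f^{\bar h}(x_0),\bH_d(\beta,L,M)\big]<\infty .
\]
\end{theorem}

\section{Bandwidth Selection for the $\rho$-LPA Estimator}\label{sec_adaptive}

Fix $b>0$. The target rates are, for $\beta\in(0,b]$,
\[
\phi_n(\beta)=\Big(\frac{\varrho_n(\beta)}{n}\Big)^{\frac{\beta}{2\beta+d}},
\qquad
\varrho_n(\beta)=1+\frac{2(b-\beta)}{(2\beta+d)(2b+d)}\ln n .
\]

\paragraph{Construction of the adaptive estimator.}
We recall the procedure of \citet{Chi11}. Put $h_{\max}=n^{-1/(2b+d)}$,
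$h_{\min}=(\ln n)^{2/d}n^{-1/d}$ and, for every integer $k\ge0$,
\[
h_k=2^{-k}h_{\max},\qquad S_k=\bigg(\frac{1+k\ln2}{nh_k^d}\bigg)^{1/2},\qquad
\hat f^{(k)}=\hat f^{h_k}(x_0).
\]
For $n$ large, let $\kn$ be the last $k$ with $h_k\ge h_{\min}$. Given $r\ge1$,
the threshold constant is
\begin{equation}\label{def_C}
C=\frac{4N_b}{c\lambda}\Big(1+2K_\infty(1\vee\dot\rho_\infty)\sqrt{rd}\Big)
=\frac2\mu\big(1+2B\sqrt{rd}\big).
\end{equation}
The selected estimator is $\hat f^*(x_0)=\hat f^{(\hat k)}$, where
\begin{equation}\label{rule}
\hat k=\min\Big\{k\in\{0,\ldots,\kn\}:\
\big|\hat f^{(k)}-\hat f^{(l)}\big|\le CS_l\ \text{ for all }k<l\le\kn\Big\}.
\end{equation}

\paragraph{Main Result.}
The following is Theorem 2 of \citet{Chi11}, without monotonicity of the noise
densities.

\begin{theorem}\label{th_main}
Let $b,M>0$ and $r\ge1$. Under Assumption \ref{assump}, for all $\beta\in(0,b]$
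and $L>0$,
\[
\limsup_{n\to\infty}\;\phi_n^{-r}(\beta)\,
R_{n,r}\big[\hat f^*(x_0),\bH_d(\beta,L,M)\big]<\infty .
\]
\end{theorem}

\begin{remark}\label{rem_boundary}
\citet{Chi11} allows any $x_0\in[0,1]^d$, but integrates over the whole of
$[-1/2,1/2]^d$, both to define $\lambda$ and in the proofs. This presupposes an
interior point, and on the boundary the statement can fail. Take $d=1$, $x_0=1$
and $K=2\,\bI_{[0,1/2]}$. Then $\tilde\pi_h\equiv0$ almost surely, so
$\hat\theta(h)=0$ is a minimizer, and its risk at $f\equiv M$ is $M^r$. This is
why we integrate over $Q$. At interior points nothing is changed.
\end{remark}

\section{Application: the Huber Function}\label{sec_huber}

For $\gamma>0$, the Huber function $\rho_\gamma(z)$ equals $z^2/2$ if
$|z|\le\gamma$ and $\gamma|z|-\gamma^2/2$ otherwise.

\begin{corollary}
Suppose that every $g_i$ is symmetric and nonincreasing on $\bR_+$, and that
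$\bP(|\xi_i|\le\gamma)\ge c>0$ for all $i$. Then the conclusion of Theorem
\ref{th_main} holds for $\rho=\rho_\gamma$.
\end{corollary}

Indeed $\rho_\gamma''=\bI_{(-\gamma,\gamma)}$, so only the last inequality of
Assumption \ref{assump} needs checking. If $|y|\le\gamma/2$, the functions
$\rho_\gamma''(\cdot+y)$ and $\rho_\gamma''$ differ on a set of measure $2|y|$
inside $\{|z|\ge\gamma/2\}$, where $g_i(z)\le1/(2|z|)\le1/\gamma$. If
$|y|>\gamma/2$, the integral is at most $1<2|y|/\gamma$. So we may take
$\alpha=1$ and $L_\rho=2/\gamma$.

\section{Proofs of Main Results}\label{sec_proofs}

\subsection{Proof of Proposition \ref{prop}}

\paragraph{Notations.}
Let $w$ be given by (\ref{def_w}), with $\delta$ from (\ref{constants}). It is
measurable, as an infimum of continuous functions. It takes values in $[0,1]$,
because $\rho'$ is nondecreasing and $1$-Lipschitz. The Lipschitz property and
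the definition of $w$ give, for $z,R\in\bR$ and $|v|\le\delta$,
\begin{equation}\label{pointwise}
v\,\rho'(z+R-v)\le v\,\rho'(z-v)+|vR|\le v\,\rho'(z)-w(z)\,v^2+|vR| .
\end{equation}
Write $a_i=(nh^d)^{-1}K\big((X_i-x_0)/h\big)$ and $U_i=U\big((X_i-x_0)/h\big)$,
and note that $\|U_i\|_\infty\le1$ whenever $a_i\ne0$. Define a scalar, a vector
and a matrix by
\[
T=\sum_{i=1}^na_i,\qquad Z=\sum_{i=1}^na_i\,\rho'(\xi_i)\,U_i,\qquad
H=\sum_{i=1}^na_i\,w(\xi_i)\,U_iU_i^\top .
\]

\paragraph{Auxiliary results.}
The third part of Assumption \ref{assump} enters through the following lemma.

\begin{lemma}\label{lemma_weight}
For every $i$, $\ \bE\,w(\xi_i)\ge3c/4$.
\end{lemma}

We also use Bernstein's inequality (cf.\ \citet{BLM13}, Section 2.7). If
$W_1,\ldots,W_n$ are independent, $|W_i|\le m$ and $\sum_i\bE W_i^2\le\nu$, then
for $\varepsilon>0$
\begin{equation}\label{bernstein}
\bP\bigg(\Big|\sum_{i=1}^n(W_i-\bE W_i)\Big|>\varepsilon\bigg)
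\le2\exp\bigg\{-\frac{\varepsilon^2}{2\nu+2m\varepsilon/3}\bigg\}.
\end{equation}

\paragraph{Proof of Proposition \ref{prop}.}
Put $\varepsilon=\mu s-2b_h$, so that $0<\varepsilon<\mu/2<1\le B$. Let $\Omega$
be the event that each of the $1+N_b+N_b^2$ entries of $T$, $Z$ and $H$ is within
$\varepsilon$ of its mean. Each entry is a sum of $n$ independent terms, each
bounded by $B/(nh^d)$ and nonzero with probability at most $h^d$. So
(\ref{bernstein}) applies with $m=B/(nh^d)$ and $\nu=B^2/(nh^d)$, and
\[
\bP(\Omega^c)\le A\exp\big\{-nh^d\varepsilon^2/(4B^2)\big\}.
\]
It remains to show that $\|\hat\theta(h)-\theta\|_1\le s$ on $\Omega$.

We have $\bE T=\int_QK\le1$. Since $\rho'$ is odd and $\xi_i$ is symmetric and
independent of $X_i$, we have $\bE Z=0$. By Lemma \ref{lemma_weight}, all
eigenvalues of
\[
\bE H=\frac1n\sum_{i=1}^n\bE\,w(\xi_i)\int_QUU^\top K
\]
are at least $3c\lambda/4$. If $\|u\|_1=s$ then $\|u\|_2^2\ge s^2/N_b$. Hence, on
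$\Omega$ and for all such $u$,
\begin{equation}\label{three}
T\le2,\qquad u^\top Z\le\varepsilon s,\qquad
u^\top Hu\ge\Big(\frac{3\mu}{2}-\varepsilon\Big)s^2>\mu s^2 .
\end{equation}

Suppose that $\Omega$ occurs and $\|\hat\theta(h)-\theta\|_1>s$. Let $\theta+u$
be the point of the segment $[\theta,\hat\theta(h)]$ with $\|u\|_1=s$. It lies in
$\Theta(M)$, so $\tilde\pi_h(\hat\theta(h))\le\tilde\pi_h(\theta+u)$. As
$\hat\theta(h)-(\theta+u)$ is a positive multiple of $u$, convexity gives
$u^\top\nabla\tilde\pi_h(\theta+u)\le0$. Put $v_i=u^\top U_i$ and
$R_i=f(X_i)-f_\theta(X_i)$. When $a_i\ne0$ we have $|v_i|\le s<\delta$ and
$|R_i|\le b_h$. By (\ref{pointwise}) and (\ref{three}),
\begin{align*}
0\le-u^\top\nabla\tilde\pi_h(\theta+u)
&=\sum_{i=1}^na_i\,v_i\,\rho'(\xi_i+R_i-v_i)\\
&\le u^\top Z-u^\top Hu+s\,b_hT\;<\;s\,(\varepsilon-\mu s+2b_h)=0,
\end{align*}
a contradiction.\qed

\subsection{Proof of Theorem \ref{th_minimax}}

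Both theorems use the usual Taylor bound.

\begin{lemma}\label{lemma_taylor}
Let $f\in\bH_d(\beta,L,M)$ with $\lfloor\beta\rfloor\le b$, and let $h\le1$.
There is $\theta\in\Theta(M)$ with $\theta_0=f(x_0)$ and $b_h\le L(dh)^\beta$.
\end{lemma}

For this $\theta$ we have $|\hat f^h(x_0)-f(x_0)|\le\|\hat\theta(h)-\theta\|_1
\le2M$, so Proposition \ref{prop} bounds the tail of the estimation error.

\paragraph{Proof of Theorem \ref{th_minimax}.}
Put $\sigma=(n\bar h^d)^{-1/2}=L\bar h^\beta$, which is of order
$n^{-\beta/(2\beta+d)}$. Then $b_{\bar h}\le d^\beta\sigma$. For $n$ large and
$4d^\beta\sigma/\mu\le s\le\delta/2$, the error exceeds $s$ with probability at
most $q(s)=A\exp\{-\mu^2s^2/(16B^2\sigma^2)\}$. The risk is therefore at most
\[
\big(4d^\beta\sigma/\mu\big)^r+\int_0^\infty rs^{r-1}q(s)\,ds+(2M)^rq(\delta/2),
\]
which is $O(\sigma^r)$.\qed

\subsection{Proof of Theorem \ref{th_main}}

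In this proof $n$ is large, and neither the required size of $n$ nor the
constants in $O(\cdot)$ depend on $f\in\bH_d(\beta,L,M)$. We have
$S_k=2^{kd/2}(1+k\ln2)^{1/2}S_0$ with $S_0=n^{-b/(2b+d)}$, so
$S_k\le S_{k+1}\le2^dS_k$. The definition of $\kn$ and the bound $2^{\kn}\le n$
give
\begin{equation}\label{grid}
\ln^2n\le nh_{\kn}^d\le2^d\ln^2n,\qquad
\frac{2^{-d}}{\ln^2n}\le S_{\kn}^2\le\frac{1+\ln n}{\ln^2n}.
\end{equation}
Let $\kappa$ be the first $k\ge0$ with $2L(dh_k)^\beta\le S_k$. By monotonicity,
this inequality holds for all $k\ge\kappa$.

\begin{lemma}\label{lemma_rate}
We have $S_\kappa=O(\phi_n(\beta))$, and $\kappa\le\kn$ for $n$ large.
\end{lemma}

\paragraph{Proof of Theorem \ref{th_main}.}
Call an index $k\in\{\kappa,\ldots,\kn\}$ {\it bad} if
$|\hat f^{(k)}-f(x_0)|>CS_k/2$. Apply Proposition \ref{prop} with $h=h_k$,
$s=CS_k/2$ and $\theta$ from Lemma \ref{lemma_taylor}. For $n$ large we have
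$h_k\le\eta$ and, by (\ref{grid}), $s<\delta$ for all these $k$. Since
$2b_{h_k}\le S_k$, (\ref{def_C}) gives $\mu s-2b_{h_k}\ge2B\sqrt{rd}\,S_k$.
Therefore
\begin{equation}\label{bad}
\bP_f(k\text{ is bad})\le A\,e^{-rd(1+k\ln2)}\le A\,2^{-rdk}.
\end{equation}

If $\kn$ is bad, we bound the error of $\hat f^*(x_0)$ by $2M$. Otherwise let
$j\le\kn$ be the index following the last bad one, with $j=\kappa$ if none is
bad. For $j<l\le\kn$ we have $|\hat f^{(j)}-\hat f^{(l)}|\le C(S_j+S_l)/2\le
CS_l$. So $\hat k\le j$, and the rule (\ref{rule}) yields
\[
\big|\hat f^*(x_0)-f(x_0)\big|\le\big|\hat f^{(\hat k)}-\hat f^{(j)}\big|
+\big|\hat f^{(j)}-f(x_0)\big|\le\tfrac32\,CS_j .
\]
Either $j=\kappa$ or $j-1$ is bad, so (\ref{bad}) gives
\[
\bE_f\big|\hat f^*(x_0)-f(x_0)\big|^r\le
\Big(\frac{3C}2\Big)^r\Big(S_\kappa^r+A\sum_{k\ge0}2^{-rdk}S_{k+1}^r\Big)
+A\,(2M)^r\,2^{-rd\kn}.
\]
The series is $O(S_0^r)$ by the formula for $S_k$. So is the last term, because
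$2^{-d\kn}=nh_{\kn}^dS_0^2\le2^dS_0^2\ln^2n=o(S_0)$. As $S_0\le S_\kappa$, the
risk is $O(S_\kappa^r)$, and Lemma \ref{lemma_rate} completes the proof.\qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lemma_weight}}
The Lipschitz function $\rho'$ is an integral of $\rho''$. Thus, for
$0<|v|\le\delta$,
\[
\rho''(z)-\frac{\rho'(z+v)-\rho'(z)}{v}
=\frac1v\int_0^v\big(\rho''(z)-\rho''(z+y)\big)\,dy
\le\int_{-\delta}^{\delta}\frac{|\rho''(z+y)-\rho''(z)|}{|y|}\,dy,
\]
since $|y|\le|v|$ in the first integral. The right side does not depend on $v$,
so it bounds $\rho''(z)-w(z)$. Integrate against $g_i$. By Tonelli's theorem,
Assumption \ref{assump} and (\ref{constants}),
\[
c-\bE\,w(\xi_i)\le L_\rho\int_{-\delta}^\delta|y|^{\alpha-1}dy
=\frac{2L_\rho\delta^\alpha}{\alpha}\le\frac c4 ,
\]
which is the claim.\qed

\subsection{Proof of Lemma \ref{lemma_taylor}}
Let $m=\lfloor\beta\rfloor$. Take $\theta_p=h^{|p|}\partial^pf(x_0)/p!$ for
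$|p|\le m$, and $\theta_p=0$ otherwise. Then $\theta_0=f(x_0)$ and
$\|\theta\|_1\le M$. For $x\in V_{x_0}(h)$, Taylor's formula gives a point $y$ of
the segment $[x_0,x]$ (with $y=x$ if $m=0$) such that
\[
|f(x)-f_\theta(x)|=\bigg|\sum_{|p|=m}\frac{(x-x_0)^p}{p!}
\big(\partial^pf(y)-\partial^pf(x_0)\big)\bigg|
\le\frac{L}{m!}\,\|x-x_0\|_1^\beta .
\]
This is at most $L(dh)^\beta$.\qed

\subsection{Proof of Lemma \ref{lemma_rate}}
If $\kappa=0$, then $S_\kappa=n^{-b/(2b+d)}\le n^{-\beta/(2\beta+d)}\le
\phi_n(\beta)$. Otherwise put $L_1=2Ld^\beta$, $h=h_{\kappa-1}$, $S=S_{\kappa-1}$
and $\ell=nh^dS^2=1+\ln(h_{\max}/h)$. Minimality of $\kappa$ gives
$S<L_1h^\beta$, hence $1\le\ell\le L_1^2nh^{2\beta+d}$. This lower bound on $h$
yields
\[
\ell\le1-\frac{\ln n}{2b+d}+\frac{\ln(L_1^2n)}{2\beta+d}
=\varrho_n(\beta)+\frac{2\ln L_1}{2\beta+d}=O\big(\varrho_n(\beta)\big).
\]
Using $S<L_1h^\beta$ again, we get $S^{2+d/\beta}\le L_1^{d/\beta}h^dS^2
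=L_1^{d/\beta}\ell/n$. Hence $S_\kappa\le2^dS=O(\phi_n(\beta))$. Finally
$\phi_n(\beta)=o(1/\ln n)$, so (\ref{grid}) gives $S_\kappa\le S_{\kn}$, and thus
$\kappa\le\kn$, for $n$ large.\qed

\end{document}
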